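# Choosing the Latent Variable of EM: Optimal Completions of Gaussian Mixtures via Jacobi Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** For exponential families, expectation maximization (EM) is mirror descent, and its rate does not depend on the parametrization. It does depend on the latent variable, which the likelihood does not determine. For Gaussian mixtures the standard choice is the component label. We ask whether this is the best choice among all latent variables that give an exponential family. With known covariance, the answer depends on the dimension. In dimension two or more, every such latent variable contains the label, and the textbook algorithm has the tightest surrogate. On the line there is a different choice, a random walk whose natural parameters come from a Jacobi matrix. For $k$ components at separation $\delta$, it reduces the local iteration complexity from $\delta^{-(4k-2)}$ to $\delta^{-(2k-2)}$, using the same pass over the data. No other exponential family achieves a smaller exponent.

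## 1 INTRODUCTION

To run EM (Dempster et al., 1977), one must first write the model as the marginal of a complete-data model. Kunstner, Kumar and Schmidt (2021) showed that when the latter is an exponential family, EM is mirror descent in the Kullback-Leibler (KL) divergence between complete-data distributions. Their analysis removes one arbitrary choice, the parametrization, and exposes a second. A likelihood has many completions, each with its own mirror map and its own ratio of missing information. *Is the label the best latent variable for a Gaussian mixture?*

Changing the latent variable is an established way to speed up EM (Fessler and Hero, 1994; Meng and van Dyk, 1997; Liu et al., 1998). These works select a completion from a family designed for the problem at hand. For mixtures, the closest results are those of Pilla and Lindsay (2001) and Yu (2010), who pair or collapse labels to fit the weights of known components. We are not aware of a faster completion when the means are also unknown, or of a lower bound that covers all completions.

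The question matters most when components overlap, where EM is notoriously slow (Redner and Walker, 1984). Balanov and Bendory (2026) recently proved that population EM converges globally for univariate mixtures with free weights, without a rate. Faster guarantees for degenerate mixtures have come from leaving EM, for example through large or adaptive gradient steps (Ren et al., 2022; Wang et al., 2026) or moment methods (Lindsay, 1989; Wu and Yang, 2020).

We show that on the line much of this slowness is caused by the labels. Suppose $k$ unit-variance components have means of order $\delta$ apart. Resolving them takes $n\asymp\delta^{-(4k-2)}$ samples (Heinrich and Kahn, 2018). Informally, the numbers of iterations needed to correct a constant error in the weights are as follows.

| Latent variable | Iterations | At $n\asymp\delta^{-(4k-2)}$ |
|---|---|---|
| Label | $\Theta(\delta^{-(4k-2)})$ | $\Theta(n)$ |
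| Random walk | $\Theta(\delta^{-(2k-2)})$ | $\Theta(n^{(k-1)/(2k-1)})$ |
| Any completion | $\Omega(\delta^{-(2k-2)})$ | $\Omega(n^{(k-1)/(2k-1)})$ |

Our construction uses the classical link between discrete measures, Jacobi matrices and birth-death paths (Karlin and McGregor, 1957; Golub and Welsch, 1969). Markov paths also serve as latent variables in EM for phase-type distributions (Asmussen et al., 1996), where the observation is an absorption time. Here the observation can be negative, and positivity comes from the parity of closed walks.

Our contributions are the following.

- We write univariate Gaussian mixtures as marginals of a minimal exponential family that has no labels (Theorem 1).
- We prove a non-asymptotic local rate for the resulting EM algorithm, on the population and on finite samples (Theorem 2).
- We prove that its exponent is optimal among all completions, and that the exponent for labels is more than twice as large (Theorem 3).
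- We determine the structure of all completions in dimension at least two, and deduce that labels are optimal there (Theorem 4).

## 2 EXPECTATION-MAXIMIZATION AND COMPLETIONS

Let $\varphi$ be the standard normal density on $\mathbb R^d$, and fix $k\ge2$. A *mixture* is a density $\sum_a\pi_a\varphi(x-m_a)$ with at most $k$ components. It is *proper* if it has $k$ distinct means and positive weights.

**Definition 1.** A *completion* is an exponential family
$$p(x,dz\mid\theta)=\varphi(x)\,e^{\langle S(x,z),\theta\rangle-A(\theta)}\,\nu_x(dz),$$
indexed by an open convex set $\Theta\subseteq\mathbb R^q$, with two properties. For each $\theta$, the marginal $p(x\mid\theta)$ agrees at every $x$ with a mixture. Every proper mixture arises from some $\theta$.

The latent space, the dimension $q$ and the map from $\theta$ to the mixture are arbitrary, so parameter expansions are included. The completion is applied to each observation and is fixed before the data are seen. We study it through
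$$F_x(\theta)=\int e^{\langle S(x,z),\theta\rangle}\nu_x(dz)=\sum_a w_a e^{\langle x,m_a\rangle},\qquad w_a=\pi_a e^{A(\theta)-\|m_a\|^2/2}.\tag{1}$$
As a Laplace transform, $F_x$ is analytic and log-convex. In the *label completion*, the natural parameters are $m_1,\dots,m_k$ and $\log w_1,\dots,\log w_{k-1}$, with $w_k=1$.

For a data distribution $P$ with finite mean, the negative log-likelihood is, up to a constant, $\mathcal L=A-\mathbb E_P\log F_x$. Write $\mathrm{KL}[\theta\|\theta']$ for the divergence between complete-data distributions. It equals the Bregman divergence $D_A(\theta',\theta)$. Convexity of $\log F_x$ gives
$$\mathcal L(\theta')\le U_\theta(\theta'):=\mathcal L(\theta)+\langle\nabla\mathcal L(\theta),\theta'-\theta\rangle+\mathrm{KL}[\theta\|\theta'].\tag{2}$$
EM takes $\theta_{t+1}$ to minimize the convex function $U_{\theta_t}$, so that
$$\mathcal L(\theta_{t+1})\le\min U_{\theta_t}=\mathcal L(\theta_t)-\mathrm{KL}[\theta_{t+1}\|\theta_t].\tag{3}$$
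These are the inequalities behind Propositions 1 and 2 of Kunstner et al. (2021). Statements about the iterates of a general completion assume that the minimizers exist.

Although Definition 1 imposes no regularity on the weights and means, they inherit it from $F_x$ (Appendix A).

**Lemma 1.** *If the mixture at $\theta_0$ is proper, then so are the mixtures at nearby $\theta$. They can be numbered so that $w_a$ and $m_a$ are analytic near $\theta_0$.*

### 2.1 Jacobi matrices

Set $K=2k-1$. For $\theta\in\mathbb R^K$, let $J(\theta)$ be the symmetric tridiagonal matrix with rows $0,\dots,k-1$ and entries
$$J_{ii}=\theta_{2i+1},\qquad J_{i-1,i}=J_{i,i-1}=e^{\theta_{2i}/2}.$$
Its spectral measure $\sum_a w_a\delta_{m_a}$ is defined by $e_0^\top g(J)e_0=\sum_a w_a g(m_a)$ for all $g$.

We use two classical facts (Golub and Welsch, 1969; Deift, 1999). The spectral measure is a diffeomorphism from $\mathbb R^K$ onto the probability measures on $\mathbb R$ with exactly $k$ atoms. The first $K$ moments map these measures diffeomorphically onto an open subset of $\mathbb R^K$.

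The moment $M_j(\theta)=e_0^\top J^je_0$ is a sum over closed walks of length $j$, with loops allowed. Such a walk can use the edge $\{i-1,i\}$ only if $j\ge2i$, and the loop at $i$ only if $j\ge2i+1$. Hence
$$M_j\ \text{ depends only on the coordinates }\theta_l\text{ with } l\le j.\tag{4}$$

## 3 EM AND RANDOM WALKS

Let $d=1$. Our latent variable is a path $z:[0,1]\to\{0,\dots,k-1\}$ that starts and ends at $0$ and makes a finite number $N(z)$ of jumps, each of size $\pm1$. Let $dz$ be counting measure on the sequence of visited states times Lebesgue measure on the ordered jump times. Define
$$S_{2i+1}=x\cdot(\text{time spent at }i),\qquad S_{2i}=\#\{\text{jumps from }i-1\text{ to }i\},\qquad \nu_x(dz)=x^{N(z)}dz.$$
Since the path is closed, $N(z)$ is even. Thus $\nu_x$ is a positive measure even when $x<0$.

**Theorem 1.** *These choices define a minimal completion on $\Theta=\mathbb R^{2k-1}$, the walk completion, with*
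$$F_x(\theta)=e_0^\top e^{xJ(\theta)}e_0,\qquad A(\theta)=\log e_0^\top e^{J(\theta)^2/2}e_0.$$
*Its parameters are in bijection with the proper mixtures. If $P$ is not concentrated at $0$, every M-step has a unique solution.*

*Proof.* Split $J=\Lambda+E$ into its diagonal and off-diagonal parts. The Dyson series is
$$e^{xJ}=\sum_{N\ge0}x^N\int_{0<t_1<\dots<t_N<1}e^{xt_1\Lambda}E\,e^{x(t_2-t_1)\Lambda}\cdots E\,e^{x(1-t_N)\Lambda}\,dt.$$
A closed path crosses each edge equally often in the two directions. The $(0,0)$ entry is therefore $\int e^{\langle S,\theta\rangle}\nu_x(dz)=F_x(\theta)$. In terms of the spectral measure,
$$\varphi(x)F_x(\theta)=\sum_a w_ae^{m_a^2/2}\varphi(x-m_a).$$
Integrating over $x$ gives $A$. The marginal is the mixture with $\pi_a\propto w_ae^{m_a^2/2}$, and Section 2.1 gives the bijection.

For the remaining claims, suppose that $\langle v,S\rangle\le b$ almost everywhere. By continuity in $x$ and in the jump times, this holds everywhere. Letting $x\to\pm\infty$ and varying the occupation times shows that the odd coordinates of $v$ vanish. So $\langle v,S\rangle$ depends only on the sequence of states. If it equals $b$ for every sequence, the direct excursions to levels $0,1,\dots,k-1$ give successively $b=v_2=v_4=\dots=0$. This proves minimality.

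Let $s(\theta)=\mathbb E_P\,\mathbb E[S\mid x,\theta]$. If $s(\theta)$ were not interior to the convex support of $S$, there would be $v\ne0$ and $b$ with $\langle v,S\rangle\le b\le\langle v,s(\theta)\rangle$. For $x\neq0$ the posterior charges every sequence of states. Equality would then hold for all sequences, forcing $v=0$. Finally, for a regular minimal family, $\nabla A$ is a bijection onto the interior of the convex support (Brown, 1986, Theorem 3.6). ∎

No path needs to be simulated. Let $\gamma_a(x)=\pi_a\varphi(x-m_a)/p(x\mid\theta_t)$ be the usual responsibilities. Differentiating (1) gives the update
$$\nabla A(\theta_{t+1})=\sum_a\Big(\mathbb E_P[\gamma_a(x)]\,\nabla\log w_a(\theta_t)+\mathbb E_P[x\gamma_a(x)]\,\nabla m_a(\theta_t)\Big).$$
The data enter through the same $2k$ sums as in textbook EM. The M-step is an unconstrained strictly convex problem in $2k-1$ variables that does not revisit the data.

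Walks are not always faster. Take $k=2$, symmetric data and a symmetric start with means $\pm\beta$. Labels give $\beta_+=\mathbb E_P[x\tanh\beta x]$, whereas walks give the geometric mean of this value and $\beta$. The gain is in the slow directions, where weights and means have to move together.

## 4 ASSUMPTIONS AND OVERLAPPING COMPONENTS

We compare completions on the line in the following setting.

**A1.** The true mixture $p^*$ has fixed positive weights $\pi^*$ and means $\delta u_1^*<\dots<\delta u_k^*$. The vector $u^*$ is fixed, and $\delta>0$ is sufficiently small.

**A2.** The distribution $P$ is either $p^*$ or the empirical distribution of $n$ independent samples from $p^*$.

Positive constants $c,C,r_0,r_1$, and the threshold on $\delta$, depend only on $(k,\pi^*,u^*)$. In the empirical case, all conclusions under A1–A2 hold on a single event of probability at least $1-C/(n\delta^{4k-2})$.

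We number the means in increasing order. Let $y_j=\sum_a\pi_am_a^j$ and $y=(y_1,\dots,y_K)$, and define
$$\mathcal B(r)=\{\text{proper mixtures with }\|y-y^*\|\le r\delta^K\}.$$
The likelihood is well conditioned in these coordinates (Appendix B).

**Lemma 2.** *Under A1–A2, there are $0<r_1<r_0$ with the following properties.*

1. *On $\mathcal B(r_0)$, we have $cI\preceq\nabla_y^2\mathcal L\preceq CI$. The minimum $\hat{\mathcal L}$ over this ball is attained at an interior point $\hat y$, with weights $\hat\pi$ and means $\hat m$. In particular, $\mathcal L-\hat{\mathcal L}\le C\delta^{4k-2}$ on the ball.*
2. *In every completion, EM started in $\mathcal B(r_1)$ stays in $\mathcal B(r_0)$, as do the segments joining successive iterates.*
3. *Some mixture $p^0\in\mathcal B(r_1)$ has weights with $\|\pi^0-\hat\pi\|\ge c$.*

A start in $\mathcal B(r_1)$ is easy to obtain. The Hermite moments $\mathbb E_P\mathrm{He}_j(x)$ are unbiased for $y_j^*$ and have variance $O(1/n)$. By Chebyshev's inequality, the method of moments lands in $\mathcal B(r_1)$ with the probability stated above.

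## 5 CONVERGENCE AND OPTIMALITY

**Theorem 2.** *Under A1–A2, EM for the walk completion, started anywhere in $\mathcal B(r_1)$, satisfies for every $t$*
$$\mathcal L(\theta_{t+1})-\hat{\mathcal L}\le\big(1-c\,\delta^{2k-2}\big)\big(\mathcal L(\theta_t)-\hat{\mathcal L}\big).$$
*Consequently, for $0<\epsilon<1$, we have $\|\pi_t-\hat\pi\|+\|m_t-\hat m\|/\delta\le\epsilon$ once $t\ge C\delta^{-(2k-2)}\log(2/\epsilon)$. For labels, the same statements hold with $4k-2$ in place of $2k-2$.*

The proof is in Appendix C, and the exponents have a simple interpretation. In the slowest direction, a constant change in the weights alters the observed distribution by only $\delta^{4k-2}$ in KL divergence. It alters the labelled distribution by a constant, so nearly all of the information is missing. The walk reaches its last state with probability of order $\delta^{2k-2}$, and the same change alters its distribution by only $\delta^{2k}$.

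### 5.1 Lower bounds for every completion

A completion must satisfy (2) for all datasets. By choosing a dataset that is unusually sensitive to the means, we obtain a lower bound on its divergence. The argument uses the gradient function of Lindsay (1983) as a certificate of optimality.

**Proposition 1.** *Let $d=1$. In any completion, suppose the mixtures at $\theta$ and $\theta'$ are proper and have means in $[-1,1]$. Then*
$$\mathrm{KL}[\theta\|\theta']\ge c_k\sum_b\pi'_b\prod_a(m'_b-m_a)^2,$$
*where $c_k>0$ depends only on $k$.*

*Proof.* Fix a smooth probability density $\chi$ supported in $[-1,1]$, and set $G=\prod_a(\partial_x+m_a)^2\chi$. For some $\kappa>0$ depending only on $k$, we have $\varphi-\kappa G\ge0$. Let $f=p(\cdot\mid\theta)/\varphi$ and $Q(dx)=f(x)(\varphi(x)-\kappa G(x))\,dx$. Integration by parts gives, for every real $m$,
$$\int\frac{e^{mx-m^2/2}}{f(x)}\,Q(dx)=1-\Gamma(m),\qquad \Gamma(m)=\kappa\prod_a(m-m_a)^2\int e^{mx-m^2/2}\chi(x)\,dx\ \ge0.$$
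Averaging over $m=m_a$ with weights $\pi_a$ shows that $Q$ is a probability distribution.

Let $\mathcal L_Q$ be the objective for the data $Q$. For every $\theta'\in\Theta$, the inequality $-\log s\ge1-s$ gives
$$\mathcal L_Q(\theta')-\mathcal L_Q(\theta)\ge1-\mathbb E_Q\frac{p(x\mid\theta')}{p(x\mid\theta)}=\sum_b\pi'_b\,\Gamma(m'_b)\ge0.$$
Thus $\nabla\mathcal L_Q(\theta)=0$, and (2) bounds the left side by $\mathrm{KL}[\theta\|\theta']$. For $|m|\le1$, the integral in $\Gamma(m)$ is at least $e^{-3/2}$. ∎

Summing (3) bounds the total divergence between successive iterates. Kunstner et al. (2021) use this bound to prove convergence. Together with Proposition 1, it also limits how far EM can travel (Appendix C).

**Theorem 3.** *Under A1–A2, start EM at any parameter representing $p^0$. In every completion,*
$$\|\pi_t-\hat\pi\|\ge c\qquad\text{for all }t\le c\,\delta^{-(2k-2)},$$
*with constants independent of the completion. For labels, this holds for all $t\le c\,\delta^{-(4k-2)}$.*

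### 5.2 Labels are optimal in higher dimensions

**Theorem 4.** *Let $d\ge2$. For every completion, there are affine maps $m_a:\mathbb R^q\to\mathbb R^d$ and nonzero positive measures $\rho_a$ on $\mathbb R^q$ such that, for all $x$ and all $\theta\in\Theta$,*
$$F_x(\theta)=\sum_{a=1}^kw_a(\theta)\,e^{\langle x,m_a(\theta)\rangle},\qquad w_a(\theta)=\int e^{\langle s,\theta\rangle}\rho_a(ds).$$

The base measure of the sufficient statistic therefore splits into $k$ positive pieces, one for each component. Their relative densities let us draw the label from the complete data without knowing $\theta$. In this sense, every completion contains the label. Let $\psi(\theta)$ be the label parameter determined by these $w_a$ and $m_a$.

**Corollary 1.** *Let $d\ge2$. For every completion, every $P$ with finite mean and all $\theta,\theta'$,*
$$U_\theta(\theta')\ge U^{\rm label}_{\psi(\theta)}(\psi(\theta')).$$
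*The decrease guaranteed by (3) is thus largest for labels. Suppose also that the completion is minimal and that $\psi(\theta)$ is a local minimum of the objective. Then the ordered eigenvalues of the linearized EM map, acting on label parameters, are at least those of textbook EM.*

Both results are proved in Appendix D. The dimension matters because, for $d\ge2$, all $k$ means can lie in one hyperplane. Observations far away along its normal do not favor any component, and this forces the means to be affine in $\theta$. A hyperplane in $\mathbb R$ has room for only one mean.

## 6 DISCUSSION

For Gaussian location mixtures, the standard mirror map of EM is the best that any completion provides in dimension at least two. On the line it is polynomially suboptimal for overlapping components, and the walk completion attains the best exponent. Since the two algorithms use the same sums, one can compute both updates and keep the one with higher likelihood.

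Our rates are local, although the neighborhood allows constant errors in the weights. The constants are not uniform in $k$, and we count iterations with exact M-steps. The optimality results concern a single completion fixed in advance. They do not cover momentum, Newton steps or methods that switch completions during the run.

The construction extends to an unknown common variance by adding the statistic $x^2$, but we have not analyzed that case. Whether labels are optimal when each component has its own learned covariance remains open.

---

# Supplementary Materials

## A Supplementary material for Section 2: Completions

*Proof of Lemma 1.* We use Prony's method. Choose $\omega\in\mathbb R^d$ so that the numbers $\xi_a=e^{\langle\omega,m_a\rangle}$ are distinct at $\theta_0$. For each $\theta$, the values $F_{j\omega}(\theta)=\sum_aw_a\xi_a^j$ are the moments of a positive measure with at most $k$ atoms.

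The Hankel matrix $(F_{(i+j)\omega})_{0\le i,j<k}$ is invertible exactly when there are $k$ atoms. This holds at $\theta_0$, and hence nearby. The coefficients of $\prod_a(\xi-\xi_a)$ solve a linear system with this matrix and an analytic right side. They are therefore analytic, as are the simple roots $\xi_a$.

Finally, $w_a$ and $w_ae^{\langle e_i,m_a\rangle}$ solve Vandermonde systems with right sides $F_{j\omega}$ and $F_{j\omega+e_i}$, for $0\le j<k$. So $w_a$ and $m_a$ are analytic. ∎

## B Supplementary material for Section 4: Overlapping components

*Proof of Lemma 2.*

**Coordinates.** Put $u=m/\delta$ and $Y_j=y_j/\delta^j=\sum_a\pi_au_a^j$. For $\delta\le1$, we have $\|Y-Y'\|\le\delta^{-K}\|y-y'\|$. Choose $r_0$ so that $(\pi,u)$ is a smooth function of $Y$ on the closed ball of radius $r_0$ about $Y^*$. Shrink $r_0$ so that any two points of this ball satisfy
$$\pi_a\ge c,\qquad |u_a-u'_b|\ge c\quad(a\ne b).\tag{5}$$
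Take $\delta$ small enough that all means lie in $[-1,1]$.

The derivative of $\pi$ at $Y^*$ in the direction $e_K$ is nonzero. Otherwise, since $k<K$, we would have $\sum_a\pi_au_a^{j-1}\dot u_a=0$ for $j=1,\dots,k$. This Vandermonde system gives $\dot u=0$, contradicting $\dot Y=e_K$. After shrinking $r_0$ again,
$$\|\pi(Y^*+re_K)-\pi^*\|\ge cr\qquad(0\le r\le r_0).\tag{6}$$

For $j>K$, the moment $y_j=\delta^j\sum_a\pi_au_a^j$ is a function of $y$. Its first two derivatives in $Y$ are bounded by $(C\delta)^j$. Each derivative in $y$ costs at most a further factor $\delta^{-K}$. Thus, on $\mathcal B(r_0)$,
$$\sum_{j>K}\|\nabla_yy_j\|\le C\delta,\qquad\sum_{j>K}\|\nabla_y^2y_j\|\le C\delta^{1-K}.\tag{7}$$

**Hermite expansion.** Write $e^{mx-m^2/2}=\sum_{j\ge0}h_j(x)m^j$, where $h_j=\mathrm{He}_j/j!$, and let $h=(h_1,\dots,h_K)$. Parseval's identity on the unit circle gives $\sum_jh_j(x)^2\le e^{2|x|+1}$. The density ratio $f=p/\varphi$ equals $1+\sum_{j\ge1}y_jh_j$. On $\mathcal B(r_0)$, using (7),
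$$e^{-|x|-1/2}\le f\le e^{|x|},\qquad\|\nabla_yf-h\|\le C\delta e^{|x|},\qquad|f-f^*|\le C\delta^Ke^{|x|}.\tag{8}$$

**The good event.** For a constant $\eta\in(0,1]$ chosen below, we require
$$\mathbb E_Pe^{8|x|}\le C,\qquad\mathbb E_P\frac{hh^\top}{(f^*)^2}\succeq cI,\qquad\sup_{j\ge1}\Big|\mathbb E_P\frac{h_j}{f^*}\Big|\le\eta\delta^K.\tag{9}$$
For $P=p^*$, the first condition is immediate. The matrix in the second is at least $\mathbb E_\varphi[hh^\top e^{-|x|}]\succ0$. The expectations in the third equal $\mathbb E_\varphi h_j=0$.

For samples, Chebyshev's inequality gives the first two conditions, with adjusted constants, outside an event of probability $C/n$. Moreover,
$$\mathbb E\sum_{j\ge1}\Big(\mathbb E_P\frac{h_j}{f^*}\Big)^2=\frac1n\,\mathbb E_\varphi\frac{\sum_{j\ge1}h_j^2}{f^*}\le\frac Cn.$$
So the third condition fails with probability at most $C/(n\eta^2\delta^{2K})$. We assume (9) from now on.

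**Parts 1 and 3.** By (8) and (9), $|\mathbb E_P[h_j/f]|\le C\delta^K$ uniformly over $j\ge1$ and over $\mathcal B(r_0)$. Also $\|\nabla_yf/f-h/f^*\|\le C\delta e^{4|x|}$. With (7), this gives
$$\nabla_y^2\mathcal L=\mathbb E_P\frac{\nabla_yf\,\nabla_yf^\top}{f^2}-\sum_{j>K}\mathbb E_P\Big[\frac{h_j}f\Big]\nabla_y^2y_j=\mathbb E_P\frac{hh^\top}{(f^*)^2}+O(\delta).$$
Hence $\lambda_-I\preceq\nabla_y^2\mathcal L\preceq\lambda_+I$, with positive constants independent of $\eta$. By (7) and (9), $\|\nabla_y\mathcal L(y^*)\|\le C\eta\delta^K$. At distance $r\delta^K$ from $y^*$, it follows that
$$\tfrac12\lambda_-r^2-C\eta r\le\delta^{-2K}\big(\mathcal L(y)-\mathcal L(y^*)\big)\le\tfrac12\lambda_+r^2+C\eta r.$$

Choose $r_1$ with $\lambda_+r_1^2\le\lambda_-r_0^2/2$, and then choose $\eta$ small enough that
$$\max_{\mathcal B(r_1)}\mathcal L<\min_{\partial\mathcal B(r_0)}\mathcal L.\tag{10}$$
The minimizer is then interior and satisfies $\|\hat y-y^*\|\le C\eta\delta^K$. This proves part 1 and gives $\|\hat\pi-\pi^*\|\le C\eta$. Let $p^0$ have moments $y^*+r_1\delta^Ke_K$. Part 3 follows from (6), after decreasing $\eta$ if necessary.

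**Part 2.** Suppose the mixture at $\theta_t$ lies in $\mathcal B(r_0)$. By (2) and the convexity of $U_{\theta_t}$, we have $\mathcal L\le\mathcal L(\theta_t)\le\mathcal L(\theta_1)$ on the segment $[\theta_t,\theta_{t+1}]$. By (10), no point of the segment has its mixture on $\partial\mathcal B(r_0)$.

Consider the points of the segment whose mixture lies in $\mathcal B(r_0)$. They form a closed set, since the ball is compact and $p(x\mid\theta)$ is continuous in $\theta$. They form a relatively open set by Lemma 1. Hence they fill the segment, and induction finishes the proof. ∎

## C Supplementary material for Section 5: Rates on the line

*Proof of Theorem 2.* By Lemma 2, the iterates stay in $\mathcal B(r_0)$. We exhibit a point at which the surrogate is small.

**Curvature of the mirror map.** Make the affine change of variables
$$\theta_{2i+1}=\delta\vartheta_{2i+1},\qquad\theta_{2i}=\vartheta_{2i}+2\log\delta,$$
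so that $J(\theta)=\delta J(\vartheta)$. The spectral measure of $J(\vartheta)$ has atoms $u_a$ and weights proportional to $\pi_ae^{-m_a^2/2}$. By (5), $\vartheta$ lies in a compact set independent of $\delta$. Let
$$Z=e^A=\sum_{i\ge0}\frac{\delta^{2i}M_{2i}(\vartheta)}{2^i\,i!}\ge1.$$
By (4), the $i$th term contributes to $\partial_j\partial_lZ$ only if $2i\ge\max(j,l)$. Within distance one of the compact set, we therefore have $|\partial_j\partial_lZ|\le C\delta^{\lceil j/2\rceil+\lceil l/2\rceil}$. Since $\nabla^2A\preceq\nabla^2Z/Z$,
$$D_A(\vartheta+v,\vartheta)\le C\sum_{j=1}^K\delta^{2\lceil j/2\rceil}v_j^2\qquad(\|v\|\le1).\tag{11}$$

**A descent direction.** Let $\Delta=\mathcal L(\vartheta)-\hat{\mathcal L}$, $g=\hat y-y$ and $v=(\partial\vartheta/\partial y)\,g$. Strong convexity in $y$ gives
$$\langle\nabla_\vartheta\mathcal L,v\rangle\le-\Delta,\qquad\|g\|^2\le C\Delta.$$
To bound $v$, write $\delta^jM_j(\vartheta)=N_j/N_0$, where
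$$N_j=\sum_a\pi_am_a^je^{-m_a^2/2}=\sum_{i\ge0}\frac{(-1/2)^i}{i!}\,y_{j+2i}.$$
Here $N_0\ge e^{-1/2}$ and $|N_j|\le1$, and (7) gives $\|\nabla_yN_j\|\le C$. So the derivative of $M_j$ along $g$ is at most $C\delta^{-j}\|g\|$ in absolute value.

By (4), the Jacobian of $(M_1,\dots,M_K)$ is lower triangular, and its inverse is bounded on the compact set. Hence $|v_j|\le C\delta^{-j}\|g\|$. In particular, $\|v\|\le C$ and
$$\sum_{j=1}^K\delta^{2\lceil j/2\rceil}v_j^2\le C\|g\|^2\sum_{j=1}^K\delta^{-2\lfloor j/2\rfloor}\le C\delta^{-(2k-2)}\Delta.$$

**Progress.** Take $s=c\delta^{2k-2}$ with $c$ small. By (11),
$$U_\vartheta(\vartheta+sv)\le\mathcal L(\vartheta)-s\Delta+Cs^2\delta^{-(2k-2)}\Delta\le\mathcal L(\vartheta)-s\Delta/2.$$
The contraction follows from (3). The bound on the parameters follows from $\|Y-\hat Y\|\le C\delta^{-K}\sqrt\Delta$ and the initial bound $\Delta\le C\delta^{2K}$.

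For labels, the natural parameters lie in a fixed compact set and have bounded derivatives in $Y$. So $\nabla^2A$ is bounded near that set, and the corresponding direction satisfies $\|v\|\le C\delta^{-K}\|g\|$. The same argument applies with $s=c\delta^{2K}$. ∎

*Proof of Theorem 3.* Let $\theta,\theta'$ have mixtures $p,p'\in\mathcal B(r_0)$. Proposition 1 and (5) give
$$\mathrm{KL}[\theta\|\theta']\ge c\,\delta^{2k}\|u-u'\|^2.$$
The functions $h_1,\dots,h_K$ are linearly independent in $L^1(\varphi)$, so (8) gives $\|p-p'\|_1\ge c\|y-y'\|$. By data processing and Pinsker's inequality,
$$\mathrm{KL}[\theta\|\theta']\ge c\|y-y'\|^2\ge c\,\delta^{2k}\sum_{j<k}(Y_j-Y'_j)^2.$$
The weights solve the Vandermonde system $\sum_a\pi_au_a^j=Y_j$ for $0\le j<k$, whose inverse is bounded by (5). Combining the two estimates,
$$\mathrm{KL}[\theta\|\theta']\ge c\,\delta^{2k}\|\pi-\pi'\|^2.\tag{12}$$

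By (3) and Lemma 2, $\sum_t\mathrm{KL}[\theta_{t+1}\|\theta_t]\le C\delta^{4k-2}$. The Cauchy-Schwarz inequality then yields
$$\|\pi_{T+1}-\pi^0\|^2\le T\sum_{t\le T}\|\pi_{t+1}-\pi_t\|^2\le CT\delta^{2k-2}.$$
Since $\|\pi^0-\hat\pi\|\ge c$, the first claim follows.

For labels, the means stay distinct along the segments between iterates, so their order is preserved. Pinsker's inequality for the label marginal gives (12) without the factor $\delta^{2k}$. The last bound becomes $CT\delta^{4k-2}$. ∎

## D Supplementary material for Section 5.2: Higher dimensions

We use two standard facts about Fourier transforms (Lukacs, 1970).

**(F1)** A sequence of positive measures of bounded mass has a vaguely convergent subsequence. Along it, the Fourier transforms converge as distributions to the transform of the limit.

**(F2)** If the Fourier transform of a finite positive measure is analytic near $0$, then its Laplace transform is finite near $0$ and is given by analytic continuation.

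The next lemma is in the spirit of Marcinkiewicz's theorem on characteristic functions.

**Lemma 3.** *Let $c_a,g_a$, for $1\le a\le k$, be real analytic near $0$, with $c_a(0)>0$ and $g_a(0)=0$. Suppose that for every $R\in\mathbb R$, the function $\sum_ac_a(t)e^{Rg_a(t)}$ is the Laplace transform of a positive measure on a fixed interval around $0$. Then every $g_a$ is linear.*

*Proof.* Otherwise, write $g_a(t)=\lambda_at+\kappa_at^j+O(t^{j+1})$ for all $a$, where $j\ge2$ and some $\kappa_b\ne0$. Set $R=\pm r^j$ and $t=i\tau/r$. As $r\to\infty$, locally uniformly in $\tau$,
$$e^{-R\lambda_bt}\sum_ac_a(t)e^{Rg_a(t)}=\sum_ac_a(0)\,e^{\pm ir^{j-1}(\lambda_a-\lambda_b)\tau}\,e^{\pm\kappa_a(i\tau)^j}+o(1).$$
On each compact set of $\tau$, the left side eventually agrees with the Fourier transform of a translated and rescaled positive measure of mass $\sum_ac_a(0)$. By (F1) and the Riemann-Lebesgue lemma, both functions
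$$\chi_\pm(\tau)=\sum_{a:\lambda_a=\lambda_b}c_a(0)\,e^{\pm\kappa_a(i\tau)^j}$$
are Fourier transforms of finite positive measures.

Their second moments $-\chi_\pm''(0)$ are nonnegative and sum to zero. Both measures are therefore concentrated at $0$, and $\chi_+$ is constant. But its coefficient of $\tau^{2j}$ is $\frac{(-1)^j}2\sum_{a:\lambda_a=\lambda_b}c_a(0)\kappa_a^2\ne0$, a contradiction. ∎

*Proof of Theorem 4.*

**The means are affine on a ball.** Let $\omega$ be a unit vector. Since $d\ge2$, some $\theta_\omega$ represents a proper mixture whose means are all orthogonal to $\omega$. Fix $v\in\mathbb R^q$. Using Lemma 1, apply Lemma 3 to $F_{R\omega}(\theta_\omega+tv)$, with
$$c_a(t)=w_a(\theta_\omega+tv),\qquad g_a(t)=\langle\omega,m_a(\theta_\omega+tv)\rangle.$$
Since $v$ is arbitrary, all Taylor terms of $\langle\omega,m_a\rangle$ at $\theta_\omega$ of degree at least two vanish.

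Cover the parameters of proper mixtures by countably many open balls on which $w_a,m_a$ are analytic. The unit sphere is not covered by countably many proper subspaces. So for one ball $V$, the set $\Omega=\{\omega:\theta_\omega\in V\}$ is contained in no finite union of proper subspaces. In particular, $\Omega$ spans $\mathbb R^d$. It follows that $m_a(\theta)=W_a\theta+b_a$ on $V$. We use this formula to define $m_a$ on all of $\mathbb R^q$.

**The matrices $W_a$ are distinct.** For $\omega\in\mathbb R^d$, let $T_\omega$ be the shift $x\mapsto x+\omega$. The identity
$$\prod_a\big(T_\omega-e^{\langle\omega,m_a(\theta)\rangle}\big)F_x(\theta)=0$$
holds on $V$. It holds throughout $\Theta$ by analyticity.

Let $m'$ be a mean of the mixture at any $\theta\in\Theta$. Linear independence of exponentials in $x$ gives $\prod_a\langle\omega,m'-m_a(\theta)\rangle=0$ for all $\omega$. Hence $m'=m_a(\theta)$ for some $a$. The means of a proper mixture are thus exactly $m_1(\theta),\dots,m_k(\theta)$. If two of the $W_a$ were equal, every proper mixture would have two means differing by one fixed vector, which is false.

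**The weights are Laplace transforms.** Choose $\omega\in\Omega$ such that the vectors $W_a^\top\omega$ are distinct. This excludes only finitely many proper subspaces. Fix $a$. For real $t$ in a neighborhood of $0\in\mathbb R^q$ that does not depend on $R$,
$$e^{-iR\langle\omega,W_at\rangle}F_{R\omega}(\theta_\omega+it)=\sum_bw_b(\theta_\omega+it)\,e^{iR\langle(W_b-W_a)^\top\omega,\,t\rangle}.$$
The left side is the Fourier transform of a positive measure whose mass does not depend on $R$. Let $R\to\infty$. By (F1) and the Riemann-Lebesgue lemma, $w_a(\theta_\omega+it)$ agrees near $0$ with the Fourier transform of a finite positive measure. By (F2) and an exponential tilt, $w_a$ is, near $\theta_\omega$, the Laplace transform of a nonzero positive measure $\rho_a$.

Let $\sigma_x$ be the image of $\nu_x$ under $S(x,\cdot)$. Uniqueness of Laplace transforms gives
$$\sigma_x=\sum_ae^{\langle x,b_a\rangle}\,\rho_a(\,\cdot-W_a^\top x).$$
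At $x=0$, this shows that $\rho_a\le\sigma_0$, so the Laplace transform of $\rho_a$ is finite on all of $\Theta$. Taking Laplace transforms of the last identity proves the theorem. ∎

*Proof of Corollary 1.* By Theorem 4, each $\ell_a(\theta)=\log w_a(\theta)+\langle x,m_a(\theta)\rangle$ is convex. Let $\gamma_a$ and $\gamma'_a$ be the responsibilities at $\theta$ and $\theta'$. Then
$$U_\theta(\theta')-\mathcal L(\theta')=\mathbb E_P\Big[\log\frac{F_x(\theta')}{F_x(\theta)}-\sum_a\gamma_a\langle\nabla\ell_a(\theta),\theta'-\theta\rangle\Big]\ge\mathbb E_P\sum_a\gamma_a\log\frac{\gamma_a}{\gamma'_a}.$$
For labels, the $\ell_a$ are affine and equality holds. This proves the comparison of surrogates.

Now let $\psi(\theta)$ be a local minimum, with Hessian $H\succeq0$ in label parameters. Let $\Psi$ be the Jacobian of $\psi$ at $\theta$, and let $\mathcal I$ be the complete-data Fisher information for labels. Expanding the two surrogates to second order gives $\nabla^2A\succeq\Psi^\top\mathcal I\,\Psi$. Equivalently,
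$$\Sigma:=\Psi(\nabla^2A)^{-1}\Psi^\top\preceq\mathcal I^{-1}.$$
On label parameters, the two linearized EM maps are $I-\Sigma H$ and $I-\mathcal I^{-1}H$. The claim follows by comparing the eigenvalues of $H^{1/2}\Sigma H^{1/2}\preceq H^{1/2}\mathcal I^{-1}H^{1/2}$. ∎
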